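# A Short Proof of the Budget Allocation Rules for Finding Simplest Good Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Zhou, and Chen gave two closed-form rules for dividing a simulation budget among $k$ designs when simple designs are preferred among the good ones. They derived the rules from the limiting Karush-Kuhn-Tucker (KKT) conditions for two lower bounds on the probability of correct selection. We work in their model, with independent Gaussian posteriors and with the observed means and separating boundaries held fixed. First, we prove by one pigeonhole argument that both rules are asymptotically optimal for these bounds. At every budget, each rule minimizes the corresponding error bound to within a factor $2k$. Second, we show that the exact maximizers of the bounds stay within a constant number of replications of the rules, and that the true probabilities of correct selection approach their suprema exponentially fast. Third, we show by an example that the rules need not give the best error exponent for the true probabilities.

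Keywords: **Simulation-based optimization, complexity preference, optimal computing budget allocation, asymptotic optimality.**

## I. Introduction

When several designs of a system perform well enough, a user will often take the simplest. If performance is known only through noisy simulation, one must decide how many replications each design receives. Jia, Zhou, and Chen [1] studied this question for two goals: finding $m$ simplest designs among the top $g$, and finding the best such set. Their two main theorems allocate to each design in proportion to its variance divided by its squared distance from a suitable boundary.

There are two established routes to rules of this kind. The first differentiates a product of Gaussian probabilities and lets the budget tend to infinity in the KKT conditions. Chen et al. [2] took this route for selecting a top subset, and it remains in use [3]. It is also the route of [1], where the second theorem needs four families of equations, a case analysis, and L'Hôpital's rule.

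The second route is the large deviations method of Glynn and Juneja [4]. Szechtman and Yücesan [5] applied it to deciding which means lie in a given set, and theirs is the closest work to ours. Along this route one computes an error exponent for each design, passes to the smallest exponent, and maximizes it over fixed sampling fractions. This also handles non-Gaussian noise, but a further argument is needed to locate the maximizers at a given budget.

Related observations appear in work on thresholding bandits. Locatelli et al. [6] noted that a near-optimal static allocation equalizes sample size times squared gap, and our constant $H$ is a variance-weighted form of their complexity measure. Tao et al. [7] minimized a sum of exponential error bounds through its KKT conditions.

From these works we take the ideas of isolating the largest error term and equalizing the terms. Our point is that the terms never have to be evaluated. Under the proposed rule all designs share one tail probability, and under any other allocation some design has a tail probability at least as large. This pigeonhole step is a familiar device; see, e.g., [8].

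We make three contributions. First, we prove the optimality of both rules by this single comparison, which uses no derivative, limit, or tail estimate and holds at every budget. Second, one elementary Gaussian inequality then locates the exact maximizers up to a bounded number of replications. Third, we settle the scope of the theorems. They are worded in [1] for the probabilities of correct selection, but derived for lower bounds on those probabilities with the observed means and boundaries fixed. We prove them for these bounds, and we prove asymptotic optimality in value for the probabilities themselves. We show that the stronger readings for the true probabilities, in terms of error exponents or limiting optimal fractions, are false.

Section II sets up the model, section III contains the proofs, section IV gives the counterexample, and section V concludes.

## II. Problem Formulation

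We recall the selection goals of [1] in subsection II-A and the probability model in subsection II-B.

### A. Definitions of mSG and bSG

Let $\Theta$ be a set of $k$ designs, and let $1\le m<g<k$. Design $\theta$ has a known complexity $C(\theta)$ and an unknown performance $J(\theta)$, smaller being better. Write $G$ for the set of the $g$ best designs.

A set $S\subset G$ with $|S|=m$ is an *mSG* ($m$ simplest good designs) if $C(\theta)\le C(\theta')$ for all $\theta\in S$ and $\theta'\in G\setminus S$. It is a *bSG* (best mSG) if, in addition, $J(\theta)\le J(\theta')$ for every such pair with $C(\theta)=C(\theta')$.

### B. Definitions of Probabilities of Correct Selection

An *allocation of budget $T$* is a vector $n$ of positive reals with $\sum_\theta n(\theta)=T$. Given the observed means $\bar J(\theta)$ and the noise variances $\sigma^2(\theta)>0$, the performances are modeled by independent posterior variables

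$$\tilde J(\theta)\sim N\big(\bar J(\theta),\,\sigma^2(\theta)/n(\theta)\big). \tag{1}$$

We take the observed means to be distinct, as they almost surely are. Let $\bar G$ consist of the $g$ designs with the smallest observed means, and let $\bar D=\Theta\setminus\bar G$. Order $\bar G$ by increasing complexity, breaking ties by increasing observed mean, and select the set $S$ of the first $m$ designs. Under Eq. (1), define

$$PCSm(n)=\Pr\{S\text{ is an mSG}\},\qquad PCSb(n)=\Pr\{S\text{ is a bSG}\}.$$

Let $c$ be the largest complexity in $S$. In the notation of [1], $\Theta$ splits into

$$S_1=\{\theta\in\bar G: C(\theta)\ne c\},\qquad S_2=\bar D,$$
$$S_3=\{\theta\in S: C(\theta)=c\},\qquad S_4=\{\theta\in\bar G\setminus S: C(\theta)=c\}.$$

The rules involve two boundaries $\mu_2\le\mu_1$. We write $\delta_i(\theta)=\bar J(\theta)-\mu_i$.

*Assumption 1:* With $\min\varnothing=\infty$, the boundaries satisfy

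$$\max_{\bar G}\bar J<\mu_1<\min_{\bar D}\bar J,\qquad \max_{S_3}\bar J<\mu_2<\min_{S_4}\bar J.$$

*Assumption 2:* The quantities $\bar J$, $\sigma$, $\mu_1$, and $\mu_2$ stay fixed while $n$ varies.

These assumptions describe the setting of [1]. The derivations there treat the listed quantities as constants. The boundaries recommended in [1, Eqs. (22) and (28)] satisfy Assumption 1, since each is a positively weighted average of two neighboring observed means, the second being capped at $\mu_1$. If every design of complexity $c$ lies in $S$, the second average is undefined and one may take $\mu_2=\mu_1$.

## III. Main Results

Subsection III-A contains the whole argument. In subsection III-B only the choice of intervals changes.

### A. Selecting an mSG

Give each design a target interval: $I(\theta)=(-\infty,\mu_1]$ for $\theta\in\bar G$, and $I(\theta)=(\mu_1,\infty)$ for $\theta\in\bar D$. If every $\tilde J(\theta)$ lies in its interval, then $G=\bar G$, and $S$ is an mSG by construction. Hence $PCSm(n)$ is at least

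$$A(n)=\Pr\{\tilde J(\theta)\in I(\theta)\text{ for all }\theta\}=\prod_\theta\Pr\{\tilde J(\theta)\in I(\theta)\}. \tag{2}$$

This is the bound $APCSm$ of [1]. From here on we use only that $I(\theta)\neq\mathbb R$ is an interval with $\bar J(\theta)$ in its interior.

Let $d(\theta)>0$ be the distance from $\bar J(\theta)$ to the nearest endpoint of $I(\theta)$, and set

$$w(\theta)=\frac{\sigma^2(\theta)}{d^2(\theta)},\qquad H=\sum_\theta w(\theta),\qquad n^*(\theta)=\frac{T}{H}\,w(\theta). \tag{3}$$

For $x\ge0$ write $q(x)=\Pr\{Z>\sqrt x\}$, where $Z$ is standard Gaussian.

*Optimality of $n^*$.* The variable $\tilde J(\theta)$ leaves its interval if it passes the nearest endpoint, which has probability $q(n(\theta)/w(\theta))$. It cannot leave without deviating from its mean by at least $d(\theta)$, which has twice that probability. So every allocation satisfies

$$\max_\theta\, q\!\left(\frac{n(\theta)}{w(\theta)}\right)\;\le\;1-A(n)\;\le\;2\sum_\theta q\!\left(\frac{n(\theta)}{w(\theta)}\right). \tag{4}$$

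Under $n^*$, every argument of $q$ equals $T/H$. Any allocation $n$ of the same budget has $n(\theta)\le n^*(\theta)$ for some $\theta$, and $q$ is decreasing. Therefore

$$1-A(n^*)\;\le\;2k\,q(T/H)\;\le\;2k\,\big(1-A(n)\big). \tag{5}$$

*Location of the maximizers.* Let $\phi$ be the density of $Z$. The function

$$e^{x/2}q(x)=e^{x/2}\int_0^\infty\phi(\sqrt x+u)\,du=\int_0^\infty e^{-u\sqrt x}\phi(u)\,du \tag{6}$$

decreases from the value $1/2$ at $x=0$. Thus $q(x)\le\frac12e^{-x/2}$, and Eq. (5) gives

$$1-A(n^*)\le k\,e^{-T/(2H)}. \tag{7}$$

Also $q(x)\ge e^{(y-x)/2}q(y)$ when $x\le y$. Hence, for all $x,y\ge0$ and $K\ge1$,

$$q(x)\le Kq(y)\quad\Longrightarrow\quad y-x\le2\log K. \tag{8}$$

Now let $n$ have budget $T$ and satisfy $A(n)\ge A(n^*)$. By Eqs. (4) and (5), $q(n(\theta)/w(\theta))\le2k\,q(T/H)$ for every $\theta$. By Eq. (8), $n^*(\theta)-n(\theta)\le2w(\theta)\log(2k)$ for every $\theta$. These differences sum to zero, so

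$$|n(\theta)-n^*(\theta)|\le2H\log(2k)\quad\text{for all }\theta. \tag{9}$$

For the present intervals $d(\theta)=|\delta_1(\theta)|$. Eqs. (5), (9), and (7) therefore prove the following finite-budget form of [1, Theorem 1].

**Theorem 1:** *Under Assumptions 1 and 2, let $T>0$ and let $n^*$ be the allocation of budget $T$ with*

$$\frac{n^*(\theta)}{n^*(\theta')}=\left(\frac{\sigma(\theta)/\delta_1(\theta)}{\sigma(\theta')/\delta_1(\theta')}\right)^2\quad\text{for all }\theta,\theta'\in\Theta.$$

*Put $H=\sum_\theta\sigma^2(\theta)/\delta_1^2(\theta)$, and let $n$ range over the allocations of budget $T$.*

*(a) For every $n$, we have $1-APCSm(n^*)\le2k\,(1-APCSm(n))$.*

*(b) If $APCSm(n)\ge APCSm(n^*)$, then $|n(\theta)-n^*(\theta)|\le2H\log(2k)$ for all $\theta$. In particular, the ratios $n(\theta)/n(\theta')$ of maximizers of $APCSm$ converge to the displayed ratios as $T\to\infty$.*

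*(c) We have $\sup_nPCSm(n)-PCSm(n^*)\le1-PCSm(n^*)\le k\,e^{-T/(2H)}$.*

### B. Selecting a bSG

Now take

$$I(\theta)=\begin{cases}(-\infty,\mu_1],&\theta\in S_1,\\(\mu_1,\infty),&\theta\in S_2,\\(-\infty,\mu_2],&\theta\in S_3,\\(\mu_2,\mu_1],&\theta\in S_4.\end{cases}$$

If every $\tilde J(\theta)$ lies in its interval, then $G=\bar G$ and every design in $S_3$ is better than every design in $S_4$. The only complexity that $S$ and $\bar G\setminus S$ can share is $c$, so $S$ is then a bSG. Hence $PCSb(n)\ge A(n)$, where the product in Eq. (2) is now the bound $APCSb$ of [1].

By Assumption 1, each $\bar J(\theta)$ is interior to its interval, so Eqs. (3)–(9) hold unchanged. It remains to identify the nearest endpoints. Let

$$S_{41}=\{\theta\in S_4:\bar J(\theta)>(\mu_1+\mu_2)/2\},\qquad S_{42}=S_4\setminus S_{41}.$$

Then $d=|\delta_1|$ on $S_1\cup S_2\cup S_{41}$ and $d=|\delta_2|$ on $S_3\cup S_{42}$. This proves the corresponding form of [1, Theorem 2].

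**Theorem 2:** *Under Assumptions 1 and 2, let $T>0$ and let $n^*$ be the allocation of budget $T$ with*

$$\left.\frac{n^*(\theta)}{(\sigma(\theta)/\delta_1(\theta))^2}\right|_{\theta\in S_1\cup S_2\cup S_{41}}=\left.\frac{n^*(\theta)}{(\sigma(\theta)/\delta_2(\theta))^2}\right|_{\theta\in S_3\cup S_{42}}=\frac TH,$$

*where $H$ is the sum of the $k$ denominators $(\sigma(\theta)/\delta_i(\theta))^2$. Then statements (a), (b), and (c) of Theorem 1 hold for this allocation, with $APCSb$ and $PCSb$ in place of $APCSm$ and $PCSm$.*

Three remarks apply to both theorems.

*Remark 1.* The large deviations form of optimality follows at once. The last integral in Eq. (6) is at least $e^{-\sqrt x}\int_0^1\phi(u)\,du$, so $\log q(x)\sim-x/2$. For fixed positive fractions $\alpha(\theta)$ summing to one, Eq. (4) then gives

$$\lim_{T\to\infty}-\frac1T\log\big(1-A(\alpha T)\big)=\min_\theta\frac{\alpha(\theta)}{2w(\theta)}\le\frac1{2H},$$

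with equality exactly when $\alpha=w/H$. By Eq. (5), fractions that vary with $T$ cannot give a larger exponent.

*Remark 2.* Rounding preserves this exponent. Let $w_0=\min_\theta w(\theta)$, and let $T\ge H/w_0$ be an integer. Round $n^*$ down and distribute the leftover replications arbitrarily. Each argument of $q$ in Eq. (4) is then at least $T/H-1/w_0$, so the bound in Eq. (7) grows by at most the constant factor $e^{1/(2w_0)}$.

*Remark 3.* The factor $2k$ does not depend on the budget, the observed means, or the boundaries. Statement (a) therefore holds at every stage of a procedure that recomputes these inputs and forms a new target allocation from them. Like the theorems of [1], it concerns the allocation problem with given inputs. We make no claim about the overall error of a sequential procedure.

## IV. An Academic Example

We show that statements (a) and (b) fail, whatever the constants, if the bounds are replaced by the true probabilities.

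Take $k=3$, $g=2$, $m=1$, and $\sigma\equiv1$. Let $\theta_1,\theta_2,\theta_3$ have observed means $-2,-1,1$ and complexities $1,2,1$, and let $\mu_1=\mu_2=0$. Then $S=\{\theta_1\}$, and both rules give

$$n^*=(T/9,\;4T/9,\;4T/9).$$

At this allocation, the formulas [1, Eqs. (22) and (28)] also return $\mu_1=\mu_2=0$. Let $P$ denote either $PCSm$ or $PCSb$.

If $\tilde J(\theta_1)>1$ and the other two variables fall below their means, then $\theta_1$ is the worst design and the selection is wrong. So every allocation satisfies

$$1-P(n)\ge\tfrac14\,q\big(9n(\theta_1)\big). \tag{10}$$

If $\tilde J(\theta_1)<\tilde J(\theta_3)$, then $\theta_1$ is good and beats the only other design of complexity 1, so the selection is right in both senses. Under the equal allocation $n^e$, the difference $\tilde J(\theta_3)-\tilde J(\theta_1)$ is $N(3,6/T)$. Hence

$$1-P(n^e)\le q(3T/2)\le e^{-T/4}q(T). \tag{11}$$

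*Remark 4.* Eqs. (10) and (11) give

$$1-P(n^*)\ge\tfrac14\,e^{T/4}\big(1-P(n^e)\big).$$

Thus (a) fails for $P$, and in this example equal allocation has a strictly better true error exponent than either rule.

*Remark 5.* If $P(n)\ge P(n^e)$, then $q(9n(\theta_1))\le4q(3T/2)$, and Eq. (8) gives $n(\theta_1)\ge T/6-\frac29\log4$. Maximizers of $P$ therefore give $\theta_1$ asymptotically at least one sixth of the budget, whereas the rules give it one ninth. Thus (b) also fails for $P$.

*Remark 6.* For the true probabilities, asymptotic maximization must therefore be understood in value, as in (c). Any fixed positive fractions also drive $P$ to 1. What singles out the two rules is (a) and (b).

## V. Conclusion

Both allocation rules of [1] place every observed mean the same number of posterior standard deviations from the nearest end of its target interval. No allocation of the same budget can increase that number for all designs at once. In the Gaussian model with fixed means and boundaries, this fact and the union bound prove that both rules are asymptotically optimal for $APCSm$ and $APCSb$, with explicit guarantees at every budget. The example in section IV shows that a rule with the best exponent for $PCSm$ or $PCSb$ must in general come from a tighter bound.
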